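# A direct proof of stable strong duality for constrained robust sums

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Goberna, Long and Volle characterized stable strong duality for a feasible constrained robust sum problem by means of a qualifying set $\mathcal Q$. For closed convex data, their criterion is that $\mathcal Q$ be weak\* closed and convex regarding the perturbations under consideration. We give a short proof of this theorem, under the same hypotheses, from the strict separation theorem. The proof reads $\mathcal Q$ as a family of affine functions and computes its pointwise supremum. It needs no perturbation functions, infimal convolutions or formula for the conjugate of a sum. Their characterizations of zero duality gap and of the exact subdifferential formula follow from the same argument.

**Keywords** Partial robust sums · Stable strong duality · Zero duality gap · Affine minorants · Sup-functions

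**Mathematics Subject Classification** 90C46 · 49N15 · 46N10

## 1 Introduction

Duality for the robust sum of a family of functions was developed in [7, 8] and extended to partial sums under conic constraints by Dinh, Goberna, Long and Volle [4]. The data in [4] are:

- two real locally convex Hausdorff spaces $X$ and $Z$;
- proper functions $f_i:X\to\mathbb R\cup\{+\infty\}$, $i\in I$, and a nonempty family $\mathcal H$ of nonempty finite subsets of $I$;
- a nonempty convex cone $S\subset Z$ and a mapping $G:X\to Z\cup\{+\infty_Z\}$.

With the usual notations, recalled in Section 2, put
$$f:=\sup_{J\in\mathcal H}\sum_{i\in J}f_i,\qquad A:=\{x\in X:G(x)\in-S\},\qquad h:=f+\delta_A .$$
As in [4], feasibility is a standing assumption: $\operatorname{dom}h\neq\emptyset$. Each $x^*\in X^*$ gives a pair of problems
$$(\mathrm{RP}_{x^*})\qquad \inf_{x\in X}\{h(x)-\langle x^*,x\rangle\},$$
$$(\mathrm{RD}_{x^*})\qquad \sup_{\substack{J\in\mathcal H,\ \lambda\in S^+,\ x_i^*,u^*\in X^*\\ \sum_{i\in J}x_i^*+u^*=x^*}}-\Big[\sum_{i\in J}f_i^*(x_i^*)+(\lambda G)^*(u^*)\Big].$$
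The main result of [4], its Theorem 2, describes strong duality for these pairs through the *qualifying set*
$$\mathcal Q:=\bigcup_{J\in\mathcal H}\sum_{i\in J}\operatorname{epi}f_i^*+K,\qquad\text{where } K:=\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda G)^* .$$
(Results of [4] are numbered as in its manuscript version.) Strong duality holds for every $x^*$ in a set $\mathcal V$ exactly when $\mathcal Q$ and $\operatorname{epi}h^*$ agree on $\mathcal V\times\mathbb R$. This becomes a closedness and convexity condition on $\mathcal Q$ alone under the hypothesis

$(\mathrm C)$ each $f_i$ is convex and lower semicontinuous, and $\operatorname{epi}_SG$ is closed and convex.

The substance of the theorem is the identity $\operatorname{epi}h^*=\overline{\operatorname{co}}\,\mathcal Q$ under $(\mathrm C)$.

The closest earlier arguments are the two given in [4]. The first describes $\operatorname{epi}f^*$ and $\operatorname{epi}\delta_A^*$ separately, each by biconjugating an auxiliary function. It then joins them with the formula for the conjugate of a sum [2] and removes the nested closures. The second [4, Remark 3] is the shortest earlier argument we know. It builds perturbation functions $F_J$ on $X\times X^J\times Z$, computes their conjugates, and invokes a general robust duality theorem from [5], where the closed convex hull argument is carried out; see [6] for this scheme. More recently, for a single objective and linear constraints, [9, Lemma 5] treats the constraint by direct separation, but the sum formula is then used twice [9, Lemmas 7 and 8].

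We work instead with the pointwise supremum of $\mathcal Q$, viewed as a family of affine functions. Suprema pass through unions and Minkowski sums with no closure operation and no qualification condition. Under $(\mathrm C)$ this supremum is therefore immediately seen to be $h$, and one separation from $\overline{\operatorname{co}}\,\mathcal Q$ gives the identity. Table 1 compares the three proofs.

| Proof | Auxiliary functions | Results quoted |
|---|---|---|
| [4, Properties 1–2, Propositions 1–3] | an indicator on $X\times Z$, a marginal of its conjugate, an infimum of infimal convolutions | biconjugation theorem, conjugate of an infimal convolution, conjugate of a sum |
| [4, Remark 3] | the functions $F_J$ and their conjugates | general robust duality theorem of [5] |
| This paper | none | strict separation theorem |

**Table 1**

The theorems below are due to the authors of [4]; our contribution is the shorter derivation, and its ingredients are classical. Describing convex objects by their linear or affine minorants is the viewpoint of Hörmander [11] and of Kutateladze and Rubinov [12]. Lemma 1 is the tilting argument from the usual proof of the Fenchel–Moreau theorem (see [13]), proved here so that no work is left to a citation. The last step of Proposition 1 is a form of the nonhomogeneous Farkas lemma [3]. Reading dual values on a vertical line is also a familiar device; see, e.g., [10, Theorem 2.1].

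Section 2 fixes notation and proves the separation lemma. Section 3 proves the main theorem and its zero duality gap version. Sections 4 and 5, which the main theorem does not need, recover the subdifferential and sup-function theorems of [4].

## 2 Preliminaries

### 2.1 Notations and affine minorants

The dual $X^*$ carries the $w^*$-topology, so its own dual is $X$. The indicator $\delta_A$ equals $0$ on $A$ and $+\infty$ elsewhere. The conjugate of a function $g$ is $g^*(x^*):=\sup_x\{\langle x^*,x\rangle-g(x)\}$; it never equals $-\infty$ when $g$ is proper. We write
$$\operatorname{dom}G:=G^{-1}(Z),\qquad \operatorname{epi}_SG:=\{(x,G(x)+s):x\in\operatorname{dom}G,\ s\in S\},$$
and $S^+:=\{\lambda\in Z^*:\lambda\ge0\text{ on }S\}$. The function $\lambda G$ equals $\langle\lambda,G(\cdot)\rangle$ on $\operatorname{dom}G$ and $+\infty$ elsewhere.

A set $B$ is *closed regarding* $W$ if $\overline B\cap W=B\cap W$ (see [1]). It is *closed and convex regarding* $W$ if $(\overline{\operatorname{co}}\,B)\cap W=B\cap W$. The notation $\max(\mathrm{RD}_{x^*})$ means that some dual feasible point attains the supremum, which may be $-\infty$, as in [4].

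We identify $(x^*,r)\in X^*\times\mathbb R$ with the affine function $\langle x^*,\cdot\rangle-r$, whose *slope* is $x^*$. The letters $a,b,q$ always denote such functions. By the definition of the conjugate, $\operatorname{epi}g^*=\{a:a\le g\}$. Hence
$$\mathcal Q=\Big\{\sum_{i\in J}a_i+b\ :\ J\in\mathcal H,\ \lambda\in S^+,\ a_i\le f_i,\ b\le\lambda G\Big\}\subset\operatorname{epi}h^*,\tag{1}$$
where the inclusion holds because $\lambda G\le\delta_A$ for $\lambda\in S^+$.

A subset $C$ of a product $E\times\mathbb R$ is called *upward* if $C+(\{0\}\times\mathbb R_+)\subset C$. Epigraphs are upward, and so is $\mathcal Q$.

### 2.2 Nonvertical separation

Say that a continuous linear functional $\ell$ *separates* a point $p$ from a set $C$ if $\ell(p)>\sup_C\ell$. The strict separation theorem provides such an $\ell$ whenever $C$ is a nonempty closed convex subset of a locally convex space and $p\notin C$.

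**Lemma 1** *Let $E$ be a locally convex space. Let $C\subset E\times\mathbb R$ be nonempty, closed, convex and upward, and suppose that it contains no vertical line $\{u\}\times\mathbb R$. If $(e,t)\notin C$, there is $e^*\in E^*$ with*
$$\langle e^*,e\rangle-t>\sup_{(u,s)\in C}\{\langle e^*,u\rangle-s\}.$$

*Proof.* Put $v:=(0,1)$ and let $\ell$ separate $(e,t)$ from $C$. Since $C$ is upward, $\ell(v)\le0$. Choose $w\in C$ and $\tau>0$ with $w-\tau v\notin C$, and let $\ell_0$ separate $w-\tau v$ from $C$. Then $\ell_0(v)<0$ and $\sup_C\ell_0$ is finite. For small $\varepsilon>0$, the functional $\ell+\varepsilon\ell_0$ still separates $(e,t)$ from $C$, and it is negative at $v$. Rescale it to take the value $-1$ at $v$. $\square$

## 3 Stable strong duality and zero duality gap

**Proposition 1** *If $(\mathrm C)$ holds, then $\operatorname{epi}h^*=\overline{\operatorname{co}}\,\mathcal Q$.*

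*Proof.* We first compute the supremum of $\mathcal Q$ at a point $y\in X$. For real $t<f_i(y)$, Lemma 1 applied to $\operatorname{epi}f_i$ and $(y,t)$ gives $a\le f_i$ with $a(y)>t$. Thus $\sup_{a\le f_i}a(y)=f_i(y)$.

Likewise $\sup_{b\in K}b(y)=\delta_A(y)$. For $y\in A$ this holds because $0\in K$ and every $b\in K$ satisfies $b\le\delta_A$. For $y\notin A$, separating $(y,0_Z)$ from $\operatorname{epi}_SG$ gives an affine function $b$ and $\lambda\in Z^*$ such that
$$b(y)>0,\qquad b(x)\le\langle\lambda,G(x)+ts\rangle\quad\text{for all }x\in\operatorname{dom}G,\ s\in S,\ t>0 .$$
Letting $t\to\infty$ shows that $\lambda\in S^+$, and letting $t\to0$ shows that $b\le\lambda G$. So $nb\in K$ for all $n\ge1$, and $nb(y)\to+\infty$.

The summands of an element of $\mathcal Q$ are chosen independently, from nonempty sets. Therefore
$$\sup_{q\in\mathcal Q}q(y)=\sup_{J\in\mathcal H}\sum_{i\in J}f_i(y)+\delta_A(y)=h(y).\tag{2}$$

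Now let $C:=\overline{\operatorname{co}}\,\mathcal Q$, a nonempty upward set. By (1), it lies in the closed convex set $\operatorname{epi}h^*$, which contains no vertical line because $\operatorname{dom}h\ne\emptyset$. If $a\notin C$, Lemma 1 with $E=X^*$ gives $y\in X$ such that
$$a(y)>\sup_{q\in\mathcal Q}q(y)=h(y).$$
Hence $a\notin\operatorname{epi}h^*$. $\square$

**Theorem 1 (Stable strong duality; [4, Theorem 2])** *Suppose $\operatorname{dom}h\neq\emptyset$ and let $\emptyset\ne\mathcal V\subset X^*$. The following are equivalent:*

(i) $\inf(\mathrm{RP}_{x^*})=\max(\mathrm{RD}_{x^*})$ *for every* $x^*\in\mathcal V$.

(ii) $\operatorname{epi}h^*\cap(\mathcal V\times\mathbb R)=\mathcal Q\cap(\mathcal V\times\mathbb R)$.

*Under $(\mathrm C)$, they are also equivalent to:*

(iii) $\mathcal Q$ *is $w^*$-closed and convex regarding* $\mathcal V\times\mathbb R$.

*Proof.* $[(\mathrm i)\Leftrightarrow(\mathrm{ii})]$ Fix $x^*$ and let $p:=\inf(\mathrm{RP}_{x^*})<+\infty$. Then
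$$\begin{aligned}P&:=\{c\in\mathbb R:x^*+c\le h\}=\{c\in\mathbb R:c\le p\},\\ D&:=\{c\in\mathbb R:x^*+c\in\mathcal Q\}=\{c\in\mathbb R:\text{some dual feasible point has value}\ge c\}.\end{aligned}\tag{3}$$
To check the second line, fix $J$, $\lambda$ and the slopes $x_i^*,u^*$ of $a_i,b$ in (1). Their constant terms range over the reals not exceeding $-f_i^*(x_i^*)$ and $-(\lambda G)^*(u^*)$, respectively. So the sum of these terms ranges over the reals not exceeding the dual objective value.

By (1), $D\subset P$, so no dual value exceeds $p$. If $p$ is finite, it follows that $D=P$ exactly when some dual value equals $p$. If $p=-\infty$, both properties hold: $D=P=\emptyset$, and every dual feasible point has value $-\infty$. (Such points exist: take any $J$, $\lambda=0$, $x_i^*=0$ and $u^*=x^*$.) Finally, (ii) says that $D=P$ for every $x^*\in\mathcal V$.

$[(\mathrm{ii})\Leftrightarrow(\mathrm{iii})]$ By Proposition 1, we may replace $\operatorname{epi}h^*$ in (ii) by $\overline{\operatorname{co}}\,\mathcal Q$. $\square$

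**Theorem 2 (Zero duality gap; [4, Theorem 3])** *Suppose $\operatorname{dom}h\neq\emptyset$. Let $x^*\in X^*$ and $L:=\{x^*\}\times\mathbb R$. The following are equivalent:*

(i) $\inf(\mathrm{RP}_{x^*})=\sup(\mathrm{RD}_{x^*})$.

(ii) $\operatorname{epi}h^*\cap L=\overline{\mathcal Q\cap L}$.

*Under $(\mathrm C)$, they are also equivalent to:*

(iii) $(\overline{\operatorname{co}}\,\mathcal Q)\cap L=\overline{\mathcal Q\cap L}$.

*Proof.* By (3), $\overline D=\{c\in\mathbb R:c\le\sup(\mathrm{RD}_{x^*})\}$, so (i) means $P=\overline D$. This is (ii), since $c\mapsto(x^*,-c)$ is a homeomorphism of $\mathbb R$ onto the closed line $L$. Proposition 1 gives the last assertion. $\square$

## 4 Subdifferential of the objective function

For a function $g$ finite at $x$, the subdifferential $\partial g(x)$ consists of the slopes of those $a\le g$ with $a(x)=g(x)$. For $x\in\operatorname{dom}h$, put
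$$\mathcal H(x):=\Big\{J\in\mathcal H:\sum_{i\in J}f_i(x)=f(x)\Big\},\qquad N_G(x):=\bigcup_{\substack{\lambda\in S^+\\ \langle\lambda,G(x)\rangle=0}}\partial(\lambda G)(x).$$
The next proof is the complementary slackness argument of [4], written for affine minorants.

**Theorem 3 (Subdifferential formula; [4, Theorem 4])** *For $x\in\operatorname{dom}h$, the following are equivalent:*

(i) $\partial h(x)=\bigcup_{J\in\mathcal H(x)}\sum_{i\in J}\partial f_i(x)+N_G(x)$.

(ii) $\operatorname{epi}h^*\cap(\partial h(x)\times\mathbb R)=\mathcal Q\cap(\partial h(x)\times\mathbb R)$.

*Under $(\mathrm C)$, they are also equivalent to:*

(iii) $\mathcal Q$ *is $w^*$-closed and convex regarding* $\partial h(x)\times\mathbb R$.

*Proof.* Let $R$ be the right-hand side of (i), and put $q_{x^*}:=h(x)+\langle x^*,\cdot-x\rangle$. We claim that $q_{x^*}\in\mathcal Q$ if and only if $x^*\in R$.

If $q_{x^*}=\sum_{i\in J}a_i+b$ as in (1), then
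$$h(x)=\sum_{i\in J}a_i(x)+b(x)\le\sum_{i\in J}f_i(x)+(\lambda G)(x)\le f(x)+0=h(x).$$
Equality must hold term by term. So $a_i(x)=f_i(x)$, $b(x)=(\lambda G)(x)=0$ and $J\in\mathcal H(x)$, and taking slopes gives $x^*\in R$. Conversely, if $x^*\in R$, the affine minorants that define the corresponding subgradients add up to $q_{x^*}$. This proves the claim.

The claim and (1) give $R\subset\partial h(x)$. Hence (i) says that $q_{x^*}\in\mathcal Q$ for every $x^*\in\partial h(x)$. For such $x^*$, the affine minorants of $h$ with slope $x^*$ are the functions $q_{x^*}-t$, $t\ge0$. Since $\mathcal Q$ is upward, (i) is equivalent to (ii). Proposition 1 gives the last assertion. $\square$

## 5 A special case: the sup-function

Taking for $\mathcal H$ the singletons of $I$ gives $f=\sup_{i\in I}f_i$. For this function, [4, Theorems 5 and 6] obtain convexified statements from a second perturbation scheme. They also follow from Theorems 1 and 3 by a change of index set.

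Let $\Delta_I$ be the set of families $\mu\in\mathbb R_+^I$ with finite support $s(\mu)$ and sum $1$. Let $(\mathrm{MD}_{x^*})$ be the problem of maximizing
$$-\sum_{i\in s(\mu)}(\mu_if_i)^*(x_i^*)-(\lambda G)^*(u^*)$$
subject to $\mu\in\Delta_I$, $\lambda\in S^+$ and $\sum_{i\in s(\mu)}x_i^*+u^*=x^*$. Put
$$\mathcal Q_2:=\operatorname{co}\Big(\bigcup_{i\in I}\operatorname{epi}f_i^*\Big)+K,\qquad I(x):=\{i\in I:f_i(x)=f(x)\}.$$

**Corollary 1** *Let $f=\sup_{i\in I}f_i$, and suppose that $\operatorname{dom}h\ne\emptyset$ and $(\mathrm C)$ holds.*

(a) *Given $\emptyset\neq\mathcal V\subset X^*$, one has $\inf(\mathrm{RP}_{x^*})=\max(\mathrm{MD}_{x^*})$ for every $x^*\in\mathcal V$ if and only if $\mathcal Q_2$ is $w^*$-closed regarding $\mathcal V\times\mathbb R$.*

(b) *Given $x\in\operatorname{dom}h$, one has $\partial h(x)=\operatorname{co}\big(\bigcup_{i\in I(x)}\partial f_i(x)\big)+N_G(x)$ if and only if $\mathcal Q_2$ is $w^*$-closed regarding $\partial h(x)\times\mathbb R$.*

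*Proof.* Consider the functions $tf_i$, indexed by $(i,t)\in I\times(0,1]$, and the finite sets $J_\mu:=\{(i,\mu_i):i\in s(\mu)\}$, $\mu\in\Delta_I$. Their partial robust sum is $f$, and their dual problem is $(\mathrm{MD}_{x^*})$. Their qualifying set is $\mathcal Q_2$, because $\operatorname{epi}(tf_i)^*=t\operatorname{epi}f_i^*$ and each $\operatorname{epi}f_i^*$ is convex.

Taking convex combinations of inequalities $b\le\lambda G$ shows that $K$ is convex, so $\mathcal Q_2$ is convex too. Thus (a) follows from Theorem 1. Part (b) follows from Theorem 3, since subdifferentials are convex, $\partial(tf_i)=t\,\partial f_i$, and $\sum_{i\in s(\mu)}\mu_if_i(x)=f(x)$ exactly when $s(\mu)\subset I(x)$. $\square$

*Remark 1* The manuscript version of [4, Theorem 5] has "sup" where (a) has "max". Attainment is needed. Take $X=Z=\mathbb R$, $S=\mathbb R_+$, $G\equiv0$ and $f_n\equiv-1/n$ for $n\ge1$. The primal and dual values agree for every $x^*$, but $\mathcal Q_2=\{0\}\times(0,+\infty)$ is not closed.
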